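\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Fb}{\mathbb{F}_b}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\PT}{\widetilde{\mathcal{P}}}
\newcommand{\CT}{\widetilde{C}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\eb}{\boldsymbol{e}}
\newcommand{\pb}{\boldsymbol{p}}
\newcommand{\setu}{\mathfrak{u}}

\title{The quality parameter of column reduced digital nets:\\
a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Column reduction speeds up quasi-Monte Carlo matrix products by
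replacing the last $w_j$ columns of the $j$-th generating matrix of a digital
net by zeros, where $w_1\le\dots\le w_s$. For a $(t,m,s)$-net derived from a
digital $(t,s)$-sequence, Anupindi and Kritzer showed that the linear
independence parameter of the reduced net lies between $\max\{0,m-w_s-t\}$ and
$\max\{0,m-w_s\}$, so that its quality parameter is at most $\min\{m,w_s+t\}$.
We read these bounds off two inclusions of point sets. Their theorem also
asserts a sharper upper bound for strict nets. We prove that bound when $w_s=0$,
$w_s\ge t$, or $t=m$, and show that it is false otherwise: for every prime base
and all $1\le w_s<t<m$ there is a two-dimensional counterexample.
\end{abstract}

\section{Introduction}

\subsection{The problem setting}

A quasi-Monte Carlo rule for an integrand of the form $f(\xb^\top A)$ has to
multiply each of its nodes by the matrix $A$, and in high dimensions these
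products can dominate the cost. Dick, Kuo, Le Gia, and Schwab \cite{DKLS15}
lowered this cost by using nodes with a circulant structure. Dick, Ebert,
Herrmann, Kritzer, and Longo \cite{DEHKL24} used nodes with repeated coordinates
instead. Taking up a suggestion from the latter paper, Anupindi and Kritzer
\cite{AK24} produced such repetitions by \emph{column reduction}. Given integers
$0=w_1\le\dots\le w_s$, the last $\min\{m,w_j\}$ columns of the $j$-th
$m\times m$ generating matrix of a digital net are replaced by zeros.

Their main theorem \cite[Theorem 1]{AK24} describes how much uniformity
survives. Suppose that the original $(t,m,s)$-net is derived from a digital
$(t,s)$-sequence. Write $\widetilde\rho$ for the linear independence parameter
of the reduced net and $\widetilde t$ for its minimal quality parameter (see
Section~\ref{sec:digital} for the definitions). The theorem states that
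\begin{equation}\label{eq:main}
 \max\{0,m-w_s-t\}\le\widetilde\rho\le\max\{0,m-w_s\},
 \qquad \widetilde t\le\min\{m,w_s+t\},
\end{equation}
and that, if the original net is strict, also
\begin{equation}\label{eq:strict}
 \widetilde\rho\le\max\{0,m-\max\{t,w_s\}\}.
\end{equation}
The only earlier proof that we know of is the one in \cite{AK24}. The sequel
\cite[Lemma 1]{AK25} states the same theorem for nets reduced in both columns
and rows, and refers back to that proof.

The argument in \cite{AK24} translates the sequence property into rank
conditions and then compares systems of rows taken from matrices of two sizes.
We compare the point sets themselves. The quality of a digital net depends only
on which elementary intervals it meets, and a larger set meets more of them.
All of \eqref{eq:main} then follows from the two inclusions in
\eqref{eq:sandwich} below. The underlying observation, that the first $m-w_s$
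columns are untouched and that the last matrix retains no others, is that of
\cite{AK24}. The periodicity of the coordinates through which we use it also
appears there, as the basis of the multiplication algorithm
\cite[Section 4.1]{AK24}. Using a net only through the fact that it meets all
elementary intervals of a given volume is familiar from Larcher's dispersion
bound \cite[Section 4]{AHR17}.

The theorem cannot be proved in full as printed, because \eqref{eq:strict} is
false in general: column reduction can improve a net. Theorem~\ref{thm:main}
below gives \eqref{eq:main} with no additional assumption, and
Theorem~\ref{thm:strict} determines exactly the triples $(m,t,w_s)$ for which
\eqref{eq:strict} always holds. The error analysis in \cite[Section 4.2]{AK24}
does not use \eqref{eq:strict}.

\subsection{Digital nets and sequences}\label{sec:digital}

Throughout, $b$ is a prime, $\Fb=\{0,\dots,b-1\}$ is the field with $b$
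elements, and $m,s\ge1$. An \emph{elementary interval} of \emph{shape}
$(d_1,\dots,d_s)\in\mathbb{N}_0^s$ is a box
$\prod_{j=1}^s[a_jb^{-d_j},(a_j+1)b^{-d_j})\subseteq[0,1)^s$ with integers
$a_j$. It prescribes the first $d_j$ base $b$ digits of the $j$-th coordinate,
for each $j$. We call $d_1+\dots+d_s$ its \emph{order}.

\begin{definition}\label{def:net}
Let $0\le t\le n$. A list of $b^n$ points in $[0,1)^s$ is a
\emph{$(t,n,s)$-net} if each elementary interval of order $n-t$ contains $b^t$
of them, counted with multiplicity. The least such $t$ is the \emph{minimal
quality parameter}, and for this $t$ the net is called \emph{strict}. A sequence
$\xb_0,\xb_1,\dots$ is a \emph{$(t,s)$-sequence} if each block
$\xb_{ab^n},\dots,\xb_{(a+1)b^n-1}$ with $a\ge0$ and $n\ge t$ is a
$(t,n,s)$-net.
\end{definition}

\begin{definition}
For $k=k_1+k_2b+\dots+k_mb^{m-1}$ with digits $k_i\in\Fb$, put
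$\vec k=(k_1,\dots,k_m)^\top$. The \emph{digital net} generated by
$C_1^{(m)},\dots,C_s^{(m)}\in\Fb^{m\times m}$ consists of the points
$\xb_k=(x_{k,1},\dots,x_{k,s})$, $0\le k<b^m$, where the base $b$ digits of
$x_{k,j}\in[0,1)$ are the entries of $C_j^{(m)}\vec k$. Its \emph{linear
independence parameter} $\rho_m(C_1^{(m)},\dots,C_s^{(m)})$ is the largest
$d\le m$ such that, for every shape $(d_1,\dots,d_s)$ of order $d$, stacking the
first $d_j$ rows of $C_j^{(m)}$, $1\le j\le s$, gives a matrix of rank $d$.
\end{definition}

Infinite matrices $C_1,\dots,C_s$ generate a \emph{digital sequence} by the same
rule. As usual, membership of its points in elementary intervals is read from
the digits that the rule produces. If this is a $(t,s)$-sequence and $m\ge t$,
the net generated by the left upper $m\times m$ submatrices $C_j^{(m)}$ is said
to be \emph{derived} from it. This net consists of the first $b^m$ points of the
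sequence, cut off after $m$ digits. By Definition~\ref{def:net}, its first $b^n$
points form a $(t,n,s)$-net whenever $t\le n\le m$.

For an arbitrary non-empty set $X\subseteq[0,1)^s$, put
\[
 \rho(X):=\sup\{d\in\mathbb{N}_0:\ X\text{ meets every elementary interval of
 order }d\}.
\]
An interval of order $d$ contains intervals of all higher orders, so
$\rho(X)\ge d$ if and only if $X$ meets every interval of order $d$. Clearly,
$X\subseteq Y$ implies $\rho(X)\le\rho(Y)$. Multiplicities are ignored in all
inclusions.

The notation is justified by the classical rank criterion for digital nets (see
\cite[Chapter 4]{N92} or \cite[Section 4.4]{DP10}). We include its standard
proof for completeness.

\begin{lemma}\label{lem:rank}
The digital net $\cP$ generated by $C_1^{(m)},\dots,C_s^{(m)}$ has linear
independence parameter $\rho(\cP)$ and minimal quality parameter $m-\rho(\cP)$.
\end{lemma}

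\begin{proof}
As $\cP$ has $b^m$ points, $\rho(\cP)\le m$. Fix a shape of order $d\le m$, with
stacked matrix $M\in\Fb^{d\times m}$. The vector $M\vec k\in\Fb^d$ labels the
interval of this shape that contains $\xb_k$. Hence $\cP$ meets all intervals of
this shape if and only if $M$ is surjective, that is, has rank $d$. In that case
each of them contains $b^{m-d}$ points.
\end{proof}

\section{The $t$-values after column reduction}

\subsection{Column reduction for nets derived from sequences}

Let $0\le w_1\le\dots\le w_s$ be integers; we do not need $w_1=0$. Let
$\CT_j^{(m)}$ be $C_j^{(m)}$ with its last $\min\{m,w_j\}$ columns replaced by
zeros. These matrices generate the \emph{column reduced net} $\PT$. We write
$\widetilde\rho=\rho_m(\CT_1^{(m)},\dots,\CT_s^{(m)})$, and $\widetilde t$ for
the minimal quality parameter of $\PT$.

\begin{theorem}[Anupindi and Kritzer \cite{AK24}]\label{thm:main}
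Let $\cP=\{\xb_0,\dots,\xb_{b^m-1}\}$ be derived from a digital $(t,s)$-sequence
over $\Fb$, where $m\ge t$. Then
\[
 \max\{0,m-w_s-t\}\le\widetilde\rho\le\max\{0,m-w_s\}
 \qquad\text{and}\qquad \widetilde t\le\min\{m,w_s+t\}.
\]
\end{theorem}

\begin{proof}
Put $n=\max\{0,m-w_s\}$. The reduction does not move the points with index
$k<b^n$, and it makes the last coordinate depend only on $k\bmod b^n$. Thus
\begin{equation}\label{eq:sandwich}
 \{\xb_0,\dots,\xb_{b^n-1}\}\ \subseteq\ \PT\ \subseteq\
 [0,1)^{s-1}\times\{x_{0,s},\dots,x_{b^n-1,s}\}.
\end{equation}
The set on the left is a $(t,n,s)$-net if $n\ge t$. The set on the right meets
at most $b^n$ of the $b^{n+1}$ intervals of shape $(0,\dots,0,n+1)$. Hence
$\max\{0,n-t\}\le\rho(\PT)\le n$. By Lemma~\ref{lem:rank},
$\widetilde\rho=\rho(\PT)$ and $\widetilde t=m-\rho(\PT)$.
\end{proof}

\subsection{Column reduction for strict nets}

For a strict net we have $\rho(\cP)=m-t$. So all that \eqref{eq:strict} adds to
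Theorem~\ref{thm:main} is the inequality $\rho(\PT)\le\rho(\cP)$. In \cite{AK24}
this is deduced from the claim that linearly dependent rows remain dependent
after the reduction. That step can fail when the matrices lose different numbers
of columns, as the following example shows.

\begin{example}
Distinct primitive polynomials $q_1,\dots,q_s$ over $\mathbb{F}_2$, with any
admissible initial direction numbers, define a Sobol' sequence, which is a
digital $(t,s)$-sequence with $t=\sum_j(\deg q_j-1)$; see \cite{S67} or
\cite[Section 8.1]{DP10}. Take $q_1=x+1$, whose direction numbers begin with
$\frac12,\frac34,\frac58$, and $q_2=x^3+x+1$, with these three as its initial
direction numbers. Then $t=2$, and for $m=3$ and $(w_1,w_2)=(0,1)$ we have
\[
 C_1^{(3)}=C_2^{(3)}=\CT_1^{(3)}=
 \begin{pmatrix}1&1&1\\0&1&0\\0&0&1\end{pmatrix},
 \qquad
 \CT_2^{(3)}=\begin{pmatrix}1&1&0\\0&1&0\\0&0&0\end{pmatrix}.
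\]
The first rows of $C_1^{(3)}$ and $C_2^{(3)}$ coincide, so $\cP$ is a strict
$(2,3,2)$-net, and \eqref{eq:strict} would give $\widetilde\rho\le1$. After the
reduction, however, the three shapes of order two give the pairs of rows
$\{111,010\}$, $\{111,110\}$, and $\{110,010\}$. Each pair is linearly
independent, so $\widetilde\rho=2$.
\end{example}

To treat all parameters we use one classical fact \cite{F82}. Let $\eb_l$ be the
$l$-th column of the infinite identity matrix, and let
$\pb_l=\bigl(\binom{l-1}{i-1}\bmod b\bigr)_{i\ge1}$ be the $l$-th column of the
Pascal matrix. Then $(\eb_1,\eb_2,\dots)$ and $(\pb_1,\pb_2,\dots)$ generate a
$(0,2)$-sequence over $\Fb$, the Faure sequence. We write $\cF_n$ for the set of
its first $b^n$ points, so that $\rho(\cF_n)=n$. The next lemma extends a device
from \cite[Remark 2]{AK24}, where $t$ zero columns are placed in front of the
matrices.

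\begin{lemma}\label{lem:insert}
Insert $t$ arbitrary columns, each with finitely many non-zero entries, into
each of the two Faure matrices, at the same positions in both. The resulting
matrices generate a $(t,2)$-sequence.
\end{lemma}

\begin{proof}
Let $n>t$; for $n=t$ there is nothing to check. The first $n$ columns of the new
matrices include the first $n-t$ old ones, so the first $b^n$ new points include
$\cF_{n-t}$. By Lemma~\ref{lem:rank}, applied to these points cut off after $n$
digits, they form a $(t,n,2)$-net. Every later block of $b^n$ points arises from
the first by adding a fixed digit vector in each coordinate, which only permutes
the elementary intervals of each shape.
\end{proof}

\begin{theorem}\label{thm:strict}
\begin{enumerate}
\item[(i)] Let $\cP$ be a strict $(t,m,s)$-net derived from a digital
$(t,s)$-sequence over $\Fb$. Then \eqref{eq:strict} holds if $w_s\ge t$, if
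$w_1=w_s$ (in particular, if $w_s=0$), or if $t=m$.
\item[(ii)] For every prime $b$ and all integers $1\le w<t<m$, there is a strict
$(t,m,2)$-net, derived from a digital $(t,2)$-sequence over $\Fb$, whose
reduction with $(w_1,w_2)=(0,w)$ has $\widetilde\rho=m-w>m-t$. For this net,
\eqref{eq:strict} fails.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $w_s\ge t$, then \eqref{eq:strict} is the upper bound of
Theorem~\ref{thm:main}. In the other two cases we check that
$\rho(\PT)\le\rho(\cP)$. If $w_1=w_s$, then $\PT\subseteq\cP$. If $t=m$, then
$\rho(\cP)=0$, so some $C_j^{(m)}$ has a zero first row, and so does
$\CT_j^{(m)}$.

(ii) Put $r=m-t$ and $n=m-w$, so that $1\le r<n<m$. Insert $t$ columns after the
$r$-th column of the Faure matrices as follows:
\[
\begin{array}{l@{\ \big|\ }l@{\ \big|\ }l}
 C_1=\bigl(\eb_1,\dots,\eb_r
   & \eb_{r+1}+\eb_1,\ \dots,\ \eb_{m-1}+\eb_1,\ \eb_1
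   & \eb_{r+1},\eb_{r+2},\dots\bigr),\\[4pt]
 C_2=\bigl(\pb_1,\dots,\pb_r
   & \pb_{r+1},\ \dots,\ \pb_{m-1},\ \pb_m
   & \pb_{r+1},\pb_{r+2},\dots\bigr).
\end{array}
\]
By Lemma~\ref{lem:insert}, these matrices generate a $(t,2)$-sequence. Let $\cP$
be the $(t,m,2)$-net derived from it. The first $r$ rows of $C_1^{(m)}$ sum to
$(1,\dots,1)$, which is the first row of $C_2^{(m)}$. So $\rho(\cP)\le r$, and
$\cP$ is strict.

Given $k_1,\dots,k_n\in\Fb$, let
$\vec k=(k_1,\dots,k_n,0,\dots,0,\kappa)^\top\in\Fb^m$ with
$\kappa=-(k_{r+1}+\dots+k_n)$. The last digit cancels the added multiples of
$\eb_1$ in the first coordinate, and it meets a zero column in the second:
\[
 \CT_1^{(m)}\vec k=\sum_{l=1}^n k_l\eb_l,\qquad
 \CT_2^{(m)}\vec k=\sum_{l=1}^n k_l\pb_l,
\]
where we omit the zero entries below row $m$. Hence $\cF_n\subseteq\PT$, and so
$\widetilde\rho\ge n$. Theorem~\ref{thm:main} gives equality.
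\end{proof}

\begin{remark}
Lemma~\ref{lem:insert} also yields the cases of equality discussed in
\cite[Remarks 2 and 3]{AK24}. Let $m\ge t$ and $(w_1,w_2)=(0,w)$. If we insert
$t$ zero columns at the front, as is done there, the second coordinate of $\PT$
takes at most $b^{\max\{0,m-w-t\}}$ values. So the lower bound in
Theorem~\ref{thm:main} is attained.

If we insert them after column $m-t$ instead, then $\cP=\cF_{m-t}$ as a set, so
$\cP$ is strict. Let $\nu$ be the right-hand side of \eqref{eq:strict}. Then
$\PT$ contains $\cF_\nu$, and its second coordinate takes at most $b^\nu$
values. So $\widetilde\rho=\nu$.
\end{remark}

\section{Projections and column-row reduced nets}

A projection of a column reduced net is itself column reduced. Since we did not
assume $w_1=0$, the general bounds of \cite[Corollary 1]{AK24} are a special
case of Theorem~\ref{thm:main}.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let
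$\emptyset\ne\setu\subseteq\{1,\dots,s\}$ and $w=\max_{j\in\setu}w_j$. Suppose
that the projection of the sequence onto the coordinates in $\setu$ is a
$(t_\setu,|\setu|)$-sequence, with $t_\setu\le m$. Then
\[
 \max\{0,m-w-t_\setu\}\le\rho_m\bigl((\CT_j^{(m)})_{j\in\setu}\bigr)
 \le\max\{0,m-w\},
\]
and the corresponding projection of $\PT$ has minimal quality parameter at most
$\min\{m,w+t_\setu\}$.
\end{corollary}

\begin{remark}
The \emph{column-row reduced} net of \cite{AK25} is obtained by also replacing
the last $\min\{m,w_j\}$ rows of $\CT_j^{(m)}$ by zeros. With
$n=\max\{0,m-w_s\}$, this leaves the first $n$ digits of every coordinate
unchanged, and the last coordinate still takes at most $b^n$ values. The two
reduced nets therefore meet the same intervals of order at most $n$, and both
have $\rho\le n$. So they have the same value of $\rho$, and
Theorems~\ref{thm:main} and~\ref{thm:strict} hold for column-row reduction as
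well. In particular, the assertion on strict nets in \cite[Lemma 1]{AK25} needs
the same correction as \eqref{eq:strict}.
\end{remark}

\section{Conclusion}

For a net derived from a digital sequence, the bounds \eqref{eq:main} express
two facts: the reduced net contains an initial block of the original points, and
its last coordinate takes few values. The reduced net need not be contained in
the original one, and it can be better distributed. When $1\le w_s<t<m$,
strictness of the original net allows no improvement of the upper bound $m-w_s$
in dimension two.

\end{document}
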